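# The exact limits of plug-and-play control based on predecessor information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of discrete-time linear subsystems coupled through their states. In plug-and-play (PnP) model predictive control, each local controller is designed from the data of one subsystem and of its predecessors. We ask which networks can be controlled under this rule by any method. A design that follows the rule and uses no global names must work on every *replica*, that is, on every network that looks the same in the upstream direction.

We prove that the replicas can be exponentially stabilized with size-independent bounds if and only if a robust control invariance condition holds at every complex frequency $|\lambda|\ge1$. Necessity covers arbitrary nonlinear controllers. Sufficiency uses periodic piecewise linear laws that read finitely many generations of predecessors, and linear laws do not always suffice.

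For locally stabilizing decentralized linear controllers, we find the exact coupling threshold for stability of all replicas and reach it with a local linear programming test. Knowing the successors too, but not which of them are also predecessors, raises this threshold by a factor of at most $\sqrt d$, where $d$ is the largest dimension of a coupling set. The factor is attained whenever $d$ is the order of a Hadamard matrix.

## 1 Introduction

Large plants change as units are added and removed, and a central redesign after each change is impractical. Riverso, Farina and Ferrari-Trecate [1, 2] addressed this problem with PnP model predictive control. In [1], each subsystem treats the influence of its predecessors as a bounded disturbance and looks for a robust control invariant (RCI) set inside its constraints. If all subsystems succeed, the network is stable and the constraints are met. Later designs also optimize the sets that subsystems promise to each other [3, 4].

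These conditions are sufficient, and [1] acknowledges that they are conservative. The conservativeness has two possible sources: the use of RCI sets, and the rule that only predecessors may be consulted. We separate the two by asking what the best design obeying the rule can achieve.

Some of the tools are known. Angluin [5] observed that local algorithms cannot distinguish a graph from its coverings. The one-sided notion is a graph fibration [6], which was applied to network dynamics in [7]. Scaled small-gain and dissipativity conditions are known to be necessary when the links carry arbitrary operators [8–10], and [11] gives an algebraic counterpart. The recent paper [12] relates the conservativeness of stability certificates to the information reported by the nodes. In our problem all models and links are exact, and only the global wiring is unknown. To our knowledge, the limits imposed by the predecessor rule have not been determined before.

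We obtain three results. First, we characterize the networks whose replicas can be exponentially stabilized with size-independent bounds, allowing nonlinear laws and communication from upstream. The condition resembles that of [1], with one family of sets for each complex frequency.

Second, for locally stabilizing decentralized linear controllers, we compute the coupling threshold for stability alone. Below it, invariant tubes of signals always exist. The threshold involves the 1-radius of a family of matrices [13], and our proof shows that the lower bounds on this radius given in [14] have the exact value as their supremum.

Third, for the same controllers, we bound sharply what is gained by also consulting successors, when it is not known which of them are predecessors.

Section 2 introduces replicas. Sections 3, 4 and 5 state the three results, Section 6 gives examples, and Section 7 concludes. The theorems are proved in the appendices.

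**Notation.** We write $a:b$ for $\{a,\dots,b\}$, $\oplus$ for the Minkowski sum and $\rho$ for the spectral radius. The symbol $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|\cdot\|_2$ is the spectral norm. For a stable transfer matrix, $\|\cdot\|_1$ is the $\ell^\infty$-induced norm. Polytopes in $\mathbb C^n$ are polytopes in $\mathbb R^{2n}$.

**Definition 1.** A map is *conewise linear* if it is continuous and real-linear on each of finitely many polyhedral cones that cover its domain.

Such maps are positively homogeneous, and they are closed under sums and compositions.

## 2 Networks and their replicas

The network $\Sigma$ consists of the subsystems
$$x_i^+=A_{ii}x_i+B_iu_i+w_i,\qquad w_i=\gamma\sum_{j\in\mathcal N_i}A_{ij}x_j,\qquad i\in\mathcal M=1:M. \tag{1}$$
Here $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $\mathcal N_i\subseteq\mathcal M\setminus\{i\}$ is the set of predecessors, and $\gamma>0$ is the coupling strength. The constraints $x_i\in\mathbb X_i$ and $u_i\in\mathbb U_i$ are polytopes with the origin in their interior.

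An *edge* is a pair $(i,j)$ with $j\in\mathcal N_i$. A *path* of length $|\pi|=t\ge0$ is a sequence $\pi=(i_0,\dots,i_t)$ with $i_{s+1}\in\mathcal N_{i_s}$, so paths run upstream. The set of paths with $i_0=i$ is $\Pi_i$.

**Definition 2.** A *replica* of $\Sigma$ is a finite nonempty set of nodes, each having a type in $\mathcal M$. A node $v$ of type $i$ has one predecessor $p_j(v)$ of type $j$ for each $j\in\mathcal N_i$, and obeys
$$x_v^+=A_{ii}x_v+B_iu_v+\gamma\sum_{j\in\mathcal N_i}A_{ij}x_{p_j(v)}. \tag{2}$$
The replica is *two-sided* if, for each edge $(i,j)$, every node of type $j$ has exactly one successor of type $i$.

We denote by $p_\pi(v)$ the node reached from $v$ along $\pi$, and by $\mathbf x,\mathbf u$ the collective state and input. The network $\Sigma$ is one of its own replicas.

Algorithm 1 of [1] receives the same data at a node of type $i$ as at subsystem $i$. If it accepts $\Sigma$, it therefore accepts every replica, with the same local controllers. The same is true of any design that looks only upstream, at any depth, provided that it has no global names with which to recognize a subsystem met twice. The guarantees of such a design must hold on all replicas.

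**Problem $\mathcal P$.** Determine when there are local controllers that work on every replica of $\Sigma$.

## 3 Existence of plug-and-play controllers

For $\lambda\in\mathbb C$, consider the following condition on polytopes $\mathbb S_i\subset\mathbb C^{n_i}$ with the origin in their interior:
$$\gamma\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb S_j\ \subset\ \operatorname{int}\big((\lambda I-A_{ii})\mathbb S_i\oplus B_i\mathbb C^{m_i}\big),\qquad i\in\mathcal M. \tag{3}$$
This is robust control invariance for signals proportional to $\lambda^t$. If the amplitudes of the predecessors lie in the sets $\mathbb S_j$, some input keeps the amplitude of subsystem $i$ in $\mathbb S_i$.

**Theorem 1.** *The following statements are equivalent.*

*(a) There are $T\ge1$ and $C$ such that, in every replica, every state with $\|\mathbf x(0)\|\le1$ can be steered to $\|\mathbf x(T)\|\le1/2$ by inputs with $\|\mathbf u(t)\|\le C$. These inputs may depend on the whole replica and the whole initial state.*

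*(b) For every $|\lambda|\ge1$ there are polytopes satisfying (3).*

*(c) There are $R$, $T$, $C$ and conewise linear maps $\kappa_i^s$, $s\in0:T-1$, such that the laws*
$$u_v(kT+s)=\kappa_i^s\big((x_{p_\pi(v)}(kT))_{\pi\in\Pi_i,\ |\pi|\le R}\big),\qquad v\text{ of type }i,$$
*give, in every replica and from every initial state,*
$$\|\mathbf x(t)\|+\|\mathbf u(t)\|\le C\,2^{-t/T}\|\mathbf x(0)\|. \tag{4}$$

The proof is in Appendix A.

**Remark 1.** By (4), the constraints hold from a ball whose radius does not depend on the replica. Conversely, suppose that controllers of any kind respect the input constraints on all replicas and map a fixed ball into half of it in a fixed time. Then (a) follows by scaling. The controllers of [1] have this property, because Step 2 of the proof of Theorem 1 in [1] gives a contraction rate determined by local data. The equivalence of (a) and (c) says that, once the bounds must be uniform over replicas, central control stabilizes no additional network.

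**Remark 2.** Condition (3) is local. For given sets, it can be checked by linear programming (LP) at the vertices of its left-hand side. It survives the removal of a predecessor, and a plug-in affects it only at the new subsystem and its successors. It is open in $\lambda$ and holds with cubes for large $|\lambda|$, so finitely many families of polytopes suffice.

The laws in (c) are more demanding than those of [1]. They need a common clock and $R$ rounds of messages from predecessors at the start of each period. We prove their existence without bounding $R$ or $T$, and we do not claim that a plug-in changes only the laws of the successors.

## 4 Decentralized linear controllers

We now exclude on-line communication and ask only for stability, with no uniformity over replicas.

**Assumption 1.** Each subsystem has a causal, finite-dimensional, linear time-invariant controller that uses only $x_i$, starts from rest, and makes the isolated loop asymptotically stable.

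Let $\Phi_i(z)=z^{-1}I+O(z^{-2})$ be the closed-loop transfer matrix from $w_i$ to $x_i$, and put $G_{ij}=\Phi_iA_{ij}$. For a replica, let $\mathbf G$ have the block $G_{ij}$ in position $(v,p_j(v))$ for each $v$ of type $i$. The closed-loop eigenvalues in $|z|\ge1$ are the zeros of $\det(I-\gamma\mathbf G(z))$ in that region.

For a family $G=(G_{ij})$ of constant matrices indexed by the edges, define
$$G_\pi=G_{i_0i_1}\cdots G_{i_{t-1}i_t},\qquad \sigma_t(G)=\sum_{|\pi|=t}\|G_\pi\|,\qquad \rho_1(G)=\lim_{t\to\infty}\sigma_t(G)^{1/t}.$$
Up to normalization, $\rho_1$ is the 1-radius, or $L^1$ joint spectral radius [13, 14]. Since $\sigma_t$ is submultiplicative, the limit is an infimum, and $\rho_1$ is upper semicontinuous. We set
$$\gamma_{\rm p}=\Big(\max_{|z|=1}\rho_1(G(z))\Big)^{-1}\in(0,\infty].$$

In the test below, each subsystem publishes a real finite impulse response (FIR) matrix $F_i=[\,I\ \ F_i'\,]$ in place of a constraint set.

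**Problem $\mathcal P_i$.** Given $F_i$ and $F_j$, $j\in\mathcal N_i$, find an FIR matrix $L_i$ such that
$$\|L_i\|_1+\big\|\,[\gamma G_{ij}F_j]_{j\in\mathcal N_i}-F_iL_i\,\big\|_1<1. \tag{5}$$

For a fixed length of $L_i$ this is an LP problem, because the tails of the impulse responses contribute constants. It is a dynamic version of the zonotope containment certificate of [15].

**Proposition 1.** *Under Assumption 1, suppose that all problems $\mathcal P_i$ are feasible. Then every replica is asymptotically stable, and $\|\mathbf x(t)\|+\|\mathbf u(t)\|\le C\|\mathbf x(0)\|$ with $C$ independent of the replica.*

*Proof.* The tube $\mathbb F_i=\{F_i\xi:\sup_t\|\xi(t)\|\le1\}$ is a convex symmetric set of signals. It contains the unit ball of $\ell^\infty$ and lies in the ball of radius $\|F_i\|_1$.

Let $\theta<1$ be the largest left-hand side in (5). Then $\gamma\bigoplus_jG_{ij}\mathbb F_j\subseteq\theta\mathbb F_i$, so $\gamma\mathbf G$ contracts the norm defined by the product of the tubes. Hence
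$$\|(I-\gamma\mathbf G)^{-1}\|_1\le\max_i\|F_i\|_1/(1-\theta),$$
which gives stability. The state is obtained by applying $(I-\gamma\mathbf G)^{-1}$ to the free responses of the isolated loops, and each input is a stable local response to $w_v$ and $x_v(0)$. This gives the bound. ∎

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $\gamma<\gamma_{\rm p}$, there are matrices $F_i$ for which all problems $\mathcal P_i$ are feasible.*

*(ii) If $\gamma>\gamma_{\rm p}$, some replica has an eigenvalue of modulus greater than one.*

*(iii) For every choice of controllers, $\gamma_{\rm p}\le1/\rho_1(A_C)$, where $A_C=(A_{ij})$ is the family of coupling matrices.*

The proof is in Appendix B.

**Remark 3.** For every $\gamma\ne\gamma_{\rm p}$, the tube test with suitable $F_i$ thus accepts whatever any correct predecessor-based stability test can accept. Requiring constraint satisfaction near the origin, uniformly in the size of the network, does not lower the threshold. As in [1], a plug-in requires the test to be repeated only at the new subsystem and its successors. We make no claim at $\gamma=\gamma_{\rm p}$.

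## 5 Information from successors

A design that also looks downstream must still work on all two-sided replicas. Let $\gamma_{\rm s}$ be the supremum of the values of $\gamma$ for which these are all asymptotically stable. Assume that some coupling is nonzero, and let
$$d=\max_i\operatorname{rank}[A_{ij}]_{j\in\mathcal N_i}\le\max_i n_i.$$
This is the largest dimension of the coupling sets $\mathbb W_i=\gamma\bigoplus_jA_{ij}\mathbb X_j$ of [1].

**Theorem 3.** *Under Assumption 1, whatever the order of the controllers,*
$$\gamma_{\rm p}\le\gamma_{\rm s}\le\sqrt d\,\gamma_{\rm p}.$$
*If a Hadamard matrix of order $d$ exists, the upper bound is attained by a network with $n_i=d$ and with controllers that maximize $\gamma_{\rm p}$.*

The inequalities are proved in Appendix C, and the network is given in Section 6.3. A similar square root separates the joint spectral radius from its ellipsoidal bound [16].

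**Remark 4.** Two-sided replicas do not record that a predecessor and a successor are the same subsystem. Passivity arguments use this further information, and Theorem 3 does not limit them. For example, take two scalar subsystems with $A_{11}=A_{22}=a\in(0,1)$, $A_{12}=-A_{21}=1$ and $u_i=0$. Then $\gamma_{\rm s}=\gamma_{\rm p}=1-a$, while the pair itself is stable for $\gamma<\sqrt{1-a^2}$.

## 6 Examples

The first two examples use buffers with state $x_i=(q_i,y_i)$:
$$q_i^+=s_iq_i-Eu_i+\tilde w_i,\qquad y_i^+=u_i. \tag{6}$$
Here $s_i=\pm1$, $E$ has full row rank, and $\tilde w_i$ depends linearly on the outflows $y_j$ of the predecessors. These subsystems are controllable, as [1] requires.

The map $(q,y)\mapsto q+Ey$ is onto, and its kernel is the range of $B_i$. Hence (3) says that all possible values of $\tilde w_i$ lie in
$$\operatorname{int}\{(\lambda-s_i)q+\lambda Ey:(q,y)\in\mathbb S_i\}. \tag{7}$$
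If $\lambda\ne s_i$, this is achieved by stretching $\mathbb S_i$ along $q$, which the successors do not see. Only $\lambda=s_i$ imposes a restriction.

### 6.1 Two buffers

Let $E=1$, $\tilde w_1=\gamma y_2$ and $\tilde w_2=\gamma y_1$.

The design of [1] requires $\gamma<1$, for any signs and any constraint sets. To see this, let $b_i$ be the width of the range of $y$ on $\mathbb X_i$. Let $c_i$ be the width of the range of $q$ on an RCI set lying strictly inside $\mathbb X_i$. Since $q_i^++y_i^+=s_iq_i+\tilde w_i$, the width of $q+y$ on that set is at least $c_i+\gamma b_j$, where $j\neq i$. It is also less than $c_i+b_i$. Thus $\gamma b_2<b_1$ and $\gamma b_1<b_2$.

If $s_1=s_2=1$, this limit is due to the predecessor rule. At $\lambda=1$, the projections $\mathbb Y_i$ of $\mathbb S_i$ on $y$ must satisfy $\gamma\mathbb Y_2\subset\operatorname{int}\mathbb Y_1$ and $\gamma\mathbb Y_1\subset\operatorname{int}\mathbb Y_2$, which forces $\gamma<1$. Yet $\Sigma$ itself is controllable for every $\gamma\ne1$.

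If $s_1=1$ and $s_2=-1$, the limit is due to the RCI sets. The gains $u_i=\varepsilon s_iq_i$, $0<\varepsilon<1$, give, for $|z|=1$,
$$\rho_1(G(z))^2=\frac{\varepsilon^2}{|z^2-(1-\varepsilon)^2|},\qquad\text{so}\qquad\gamma_{\rm p}=\sqrt{\frac{2-\varepsilon}{\varepsilon}}.$$
Static decentralized gains therefore pass the test (5) for arbitrarily strong coupling.

### 6.2 A network that needs nonlinear laws

Take 13 buffers indexed modulo 13, with $s_i=1$, $q_i\in\mathbb R^3$, $y_i\in\mathbb R^4$ and
$$E=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad \tilde w_i=\frac\gamma4\sum_{k=1}^3\sum_{a=1}^4e_k\,(y_{i+4(k-1)+a})_a,$$
where $e_k$ is the $k$-th unit vector.

The columns $E_a$ sum to zero, so $2E_a=E_a-\sum_{b\ne a}E_b$. The points $\pm E_a$ are the vertices of $[-1,1]^3$, and hence $2[-1,1]^3\subseteq E[-1,1]^4$. Apply this inclusion to real and imaginary parts in (7). It follows that the statements of Theorem 1 hold for $\gamma<2$.

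Linear laws cannot achieve (4) for $\gamma\ge4/3$. Suppose that $u_v(t)$ is a finite linear combination of the states $x_{p_\pi(v)}(s)$, $s\le t$, with matrix coefficients depending only on $\pi,s,t$. Then
$$x_v(t)=\sum_\pi\Psi_\pi(t)\,x_{p_\pi(v)}(0),$$
a finite sum with coefficients independent of the replica. The nodes in this sum are distinct in some replica: unfold the paths into a tree of sufficient depth, and feed its leaves from a copy of $\Sigma$. Thus (4) implies $\sum_t\sum_\pi\|\Psi_\pi(t)\|<\infty$.

Let $Y_\pi\in\mathbb R^4$ be the $y$-part of the first column of $\sum_t\Psi_\pi(t)$. Summing (6) over time gives
$$EY_{(i)}=e_1,\qquad EY_{(i,\pi)}=\tfrac\gamma4\,e_k\,(Y_\pi)_a\quad\text{if $\pi$ starts at }i+4(k-1)+a.$$
Every path has exactly one such extension for each pair $(k,a)$, and $\|EY\|\le\sum_a|Y_a|$. By induction,
$$\sum_{|\pi|=l}\sum_a|(Y_\pi)_a|\ge13\,(3\gamma/4)^l,$$
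which is not summable for $\gamma\ge4/3$.

For $4/3\le\gamma<2$, uniform exponential stabilization under the predecessor rule is therefore possible, but only with nonlinear laws. The inclusion used above is a form of Hlawka's inequality. A related advantage of nonlinear feedback in $\ell^1$ performance was found in [17].

### 6.3 A Hadamard network

Let $H=[h_1\cdots h_d]$ be a Hadamard matrix. Take subsystems $(a,s)$, with $a\in1:d$ and $s=\pm1$, governed by
$$x_{(a,s)}^+=u_{(a,s)}+\gamma\sum_{b=1}^dh_be_a^Tx_{(b,-s)}.$$
Every product of couplings along a path has the form $\pm h_be_a^T$ and has norm one. There are $2d\cdot d^t$ paths of length $t$, so $\rho_1(A_C)=d$. The controllers $u=0$ give $\gamma_{\rm p}=1/d$, which is maximal by Theorem 2(iii). Algorithm 1 of [1], with unit cubes as constraints, also reaches this threshold.

In a two-sided replica, each state component is read by exactly one successor. With $u=0$, the state matrix is therefore $\gamma\operatorname{diag}(H,\dots,H)$ times a permutation matrix. This equals $\gamma\sqrt d$ times an orthogonal matrix, so $\gamma_{\rm s}=1/\sqrt d=\sqrt d\,\gamma_{\rm p}$.

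## 7 Conclusions

Under the predecessor rule, invariant sets give exact conditions once they are allowed to depend on frequency. They characterize uniform exponential stabilizability when upstream communication is available. For decentralized linear controllers, tubes of signals reach the exact stability threshold.

We have not determined the limit for nonlinear laws with no communication, or with one exchange per sampling time. Bounds on $R$ and $T$ in Theorem 1 also remain open.

## Appendix A. Proof of Theorem 1

We start with a Hautus test in normed spaces. Tests of this type are classical (see [18] for exact controllability), and we prove the version that we need. In this appendix, a star denotes the transpose acting on the dual space.

**Lemma 1.** *Let $\mathcal A:\mathcal E\to\mathcal E$ and $\mathcal B:\mathcal U\to\mathcal E$ be bounded operators between complex normed spaces. Suppose that for each $|\lambda|\ge1$ there is $K_\lambda$ such that*
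$$\|\mu\|\le K_\lambda\big(\|(\lambda-\mathcal A^*)\mu\|+\|\mathcal B^*\mu\|\big),\qquad\mu\in\mathcal E^*. \tag{8}$$
*Then every $\phi$ with $\|\phi\|\le1$ can be steered, by the system $\phi^+=\mathcal A\phi+\mathcal B\psi$, to norm less than $1/2$ at some time $T\ge1$.*

*Proof.* Suppose not. For every $T$, the distance from $\mathcal A^T\phi$ to the subspace reachable in $T$ steps is then at least $1/2$. The Hahn–Banach theorem gives $\mu_T$ with
$$\|\mu_T\|=1,\qquad\mathcal B^*\mathcal A^{*s}\mu_T=0\ \ (s<T),\qquad\|\mathcal A^{*T}\mu_T\|\ge1/2.$$
Let $\mathcal Y$ be the Banach space of bounded sequences in $\mathcal E^*$ modulo null sequences, with the $\limsup$ norm. The operators act termwise, and (8) remains valid on $\mathcal Y$. The subspace
$$\mathcal Y_0=\{y:\mathcal B^*\mathcal A^{*s}y=0\text{ for all }s\ge0\}$$
is closed and invariant under $\mathcal A^*$.

Fix $k\ge1$, put $a=\max(1,\|\mathcal A\|)$, and take $T=km^2+m$. Then $\|\mathcal A^{*km^2}\mu_T\|\ge a^{-m}/2$. Hence, for some $l<m^2$, the unit vector $y_m$ in the direction of $\mathcal A^{*kl}\mu_T$ satisfies
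$$\|\mathcal A^{*k}y_m\|\ge(a^{-m}/2)^{1/m^2},\qquad \mathcal B^*\mathcal A^{*s}y_m=0\ \ (s<m).$$
The sequence $y=(y_m)$ is thus a unit vector of $\mathcal Y_0$ with $\|\mathcal A^{*k}y\|\ge1$.

Since $k$ is arbitrary, $\mathcal A^*$ has spectral radius at least one on $\mathcal Y_0$. A spectral point of maximal modulus is an approximate eigenvalue. As $\mathcal B^*$ vanishes on $\mathcal Y_0$, this contradicts (8). ∎

**Proof of Theorem 1.** Statement (c) implies (a), with a larger $T$. We prove (a)⇒(b) in Step 1 and (b)⇒(c) in Steps 2–4. Let $\mathbb Q_i$ be the cube $\{f\in\mathbb C^{n_i}:\|\operatorname{Re}f\|\le1,\ \|\operatorname{Im}f\|\le1\}$.

**Step 1. Extract the sets from a large replica.** Fix $|\lambda|\ge1$. By repeating the steering in (a), we drive any real initial state to zero exponentially, with constants independent of the replica. Treating real and imaginary parts separately, we can do the same for complex initial states $f_v\in\mathbb Q_i$. The sums $\hat x=\sum_t\lambda^{-t-1}x(t)$ and $\hat u=\sum_t\lambda^{-t-1}u(t)$ satisfy
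$$(\lambda I-A_{ii})\hat x_v-B_i\hat u_v=f_v+\gamma\sum_jA_{ij}\hat x_{p_j(v)},\qquad\|\hat x_v\|\le K, \tag{9}$$
where $K$ is independent of the replica.

Build a replica with layers $0:L$. Layer 0 is $\Sigma$, with $f_v=0$. Layer $l\ge1$ has one node of type $i$ for every choice of a vertex $f_v$ of $\mathbb Q_i$ and of predecessors of the required types in layer $l-1$.

Let $\mathbb S_i^l$ be the convex hull of the points $\hat x_v$ of type $i$ in layer $l$. Because all choices occur, (9) gives
$$\mathbb Q_i\oplus\gamma\bigoplus_jA_{ij}\mathbb S_j^{l-1}\subseteq(\lambda I-A_{ii})\mathbb S_i^l\oplus B_i\mathbb C^{m_i}.$$
Take the Minkowski average over $l\in1:L$, and put $\bar{\mathbb S}_i=\frac1L\bigoplus_{l=1}^L\mathbb S_i^l$. The bound in (9) yields
$$\bar{\mathbb S}_j\subseteq\frac1L\bigoplus_{l=0}^{L-1}\mathbb S_j^l\oplus\frac{2K}L\mathbb Q_j.$$
For large $L$ we obtain
$$\tfrac12\mathbb Q_i\oplus\gamma\bigoplus_jA_{ij}\bar{\mathbb S}_j\subseteq(\lambda I-A_{ii})\bar{\mathbb S}_i\oplus B_i\mathbb C^{m_i}.$$
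Adding this inclusion to its mirror image shows that $\mathbb S_i=\bar{\mathbb S}_i\oplus(-\bar{\mathbb S}_i)\oplus\varepsilon\mathbb Q_i$ satisfies (3) for small $\varepsilon>0$.

**Step 2. Represent all replicas by one linear system.** Let $\Omega_i$ be the set of families $\omega=(\omega_\pi)_{\pi\in\Pi_i}$, where $\omega_\pi$ is a real state of the last subsystem of $\pi$ and $\|\omega_\pi\|\le1$. For $j\in\mathcal N_i$, put $\omega^j=(\omega_{(i,\pi)})_{\pi\in\Pi_j}\in\Omega_j$.

Let $\mathcal E$ consist of the tuples $\phi=(\phi_i)$, where $\phi_i$ is a $\mathbb C^{n_i}$-valued conewise linear function of finitely many coordinates of $\omega$. Its norm is $\max_i\sup_{\Omega_i}\|\phi_i\|$. Define $\mathcal U$ in the same way, with values in $\mathbb C^{m_i}$. The formulas
$$(\mathcal A\phi)_i(\omega)=A_{ii}\phi_i(\omega)+\gamma\sum_jA_{ij}\phi_j(\omega^j),\qquad(\mathcal B\psi)_i(\omega)=B_i\psi_i(\omega)$$
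define bounded linear operators.

**Step 3. Verify (8).** Fix $|\lambda|\ge1$ and sets satisfying (3). For some $\varepsilon>0$ and $\theta\in(0,1)$,
$$\mathbb V_i:=\gamma\bigoplus_jA_{ij}\mathbb S_j\oplus\varepsilon\mathbb Q_i\subseteq(\lambda I-A_{ii})\,\theta\mathbb S_i\oplus B_i\mathbb C^{m_i}.$$
Triangulate the boundary of $\mathbb V_i$, choose a preimage of each vertex, and extend linearly on each cone. This gives conewise linear maps $\xi_i,\nu_i$ with
$$(\lambda I-A_{ii})\xi_i(w)+B_i\nu_i(w)=w,\qquad\xi_i(\mathbb V_i)\subseteq\theta\mathbb S_i.$$
Suppose that $f\in\mathcal E$ takes values in the sets $c\mathbb V_i$. Then $\phi_i=\xi_i\circ f_i$ and $\psi_i=\nu_i\circ f_i$ have norm $O(c)$ and satisfy
$$f=(\lambda-\mathcal A)\phi+\mathcal B\psi+f',\qquad f_i'(\omega)=\gamma\sum_jA_{ij}\phi_j(\omega^j)\in\theta c\,\mathbb V_i.$$
Start with $c=\|f\|/\varepsilon$, iterate on $f'$, and apply $\mu\in\mathcal E^*$. Summing the geometric series gives (8).

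**Step 4. Read off the laws.** Apply Lemma 1 to $\phi^0_i(\omega)=\omega_{(i)}$ and take real parts. We obtain inputs $\psi^0,\dots,\psi^{T-1}$ and states $\phi^0,\dots,\phi^T$ with $\|\phi^T\|\le1/2$. Let $\kappa_i^s=\psi_i^s$, and let $R$ bound the lengths of the paths on which these maps depend.

In a replica with $\|\mathbf x(0)\|\le1$, put $\omega(v)=(x_{p_\pi(v)}(0))_\pi$. Since $\omega(v)^j=\omega(p_j(v))$, induction gives $x_v(s)=\phi_i^s(\omega(v))$ for $s\le T$. By homogeneity, $\|\mathbf x(T)\|\le\frac12\|\mathbf x(0)\|$ for every initial state. The intermediate states and inputs are bounded by a fixed multiple of $\|\mathbf x(0)\|$. Repeating the argument in each period gives (4). ∎

## Appendix B. Proof of Theorem 2

Let $n=\sum_in_i$. For an edge $e=(i,j)$, let $G_e$ be the $n\times n$ matrix whose only nonzero block is $G_{ij}$. Nonempty words $w$ in the edges that do not form paths have product $G_w=0$, so $\sigma_t(G)=\sum_{|w|=t}\|G_w\|$.

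For $N\times N$ matrices $W_e$, write $G[W]=\sum_eG_e\otimes W_e$. A *selection matrix* is a 0–1 matrix with exactly one 1 in each row. If all $P_e$ are selection matrices, then $G[P]$ is the matrix $\mathbf G$ of a replica on $\mathcal M\times(1:N)$. If they are permutation matrices, that replica is two-sided.

The next lemma shows that the lower bounds of [14, Theorem 3] are exact in the limit. The use of traces follows the Berger–Wang formula in the form given in [19].

**Lemma 2.** *For any finite family of complex $n\times n$ matrices $G_e$, the number $\rho_1(G)=\lim_t(\sum_{|w|=t}\|G_w\|)^{1/t}$ is the supremum $r$ of $\rho(G[P])$ over selection matrices $P_e$ of all sizes.*

*Proof.* The bound $\|G[P]^t\|\le\sigma_t(G)$ gives $r\le\rho_1(G)$.

For the converse, fix $t\ge1$ and a sign $\epsilon_w$ for each word of length $t$. Index the rows of $P_e$ by pairs $(w,s)$ with $|w|<t$ and $s=\pm1$. Row $(w,s)$ selects $(we,s)$ if $|w|<t-1$, and it selects $(\emptyset,s\epsilon_{we})$ if $|w|=t-1$.

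Consider vectors equal to $s\xi$ at $(\emptyset,s)$ and to zero elsewhere. They form an invariant subspace of $G[P]^t$, on which it acts as $\sum_w\epsilon_wG_w$. Thus $|\sum_w\epsilon_w\operatorname{tr}G_w|\le nr^t$. Choosing the signs of the real parts, and then those of the imaginary parts, gives
$$\sum_{|w|=t}|\operatorname{tr}G_w|\le2nr^t. \tag{10}$$

Let $\mathfrak A$ be the unital algebra generated by the $G_e$. It is spanned by the products of length at most some $\ell$. The set
$$J=\{X\in\mathfrak A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathfrak A\}$$
is an ideal of nilpotent matrices, hence a nilpotent ideal. In a basis adapted to $\mathbb C^n\supseteq J\mathbb C^n\supseteq J^2\mathbb C^n\supseteq\cdots$, the algebra is block triangular. Its block diagonal part $\Delta$ is multiplicative and vanishes on $J$. By finite dimensionality,
$$\|\Delta X\|\le C\sum_{|u|\le\ell}|\operatorname{tr}(XG_u)|,\qquad X\in\mathfrak A.$$
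Together with (10), this gives $\sigma_t(\Delta G)\le C'r^t$.

Rescaling the blocks produces families similar to $G$ that converge to $\Delta G$. As $\rho_1$ is invariant under similarity, $\rho_1(G)^t\le\sigma_t(\Delta G)\le C'r^t$ for all $t$. Hence $\rho_1(G)\le r$. ∎

**Lemma 3.** *Under Assumption 1, suppose that a replica satisfies $\gamma\rho(\mathbf G(z_0))>1$ for some $|z_0|=1$. Then some replica has an eigenvalue of modulus greater than one. It can be chosen two-sided if the first one is.*

*Proof.* Since $\mathbf G(\infty)=0$, there is $z_1$ with $|z_1|>1$ at which $\gamma\mathbf G(z_1)$ has an eigenvalue $\zeta_1$ of modulus one. The analytic function $\det(\zeta_1I-\gamma\mathbf G(z))$ vanishes at $z_1$ but not at infinity. By Hurwitz's theorem, a zero in $|z|>1$ persists when $\zeta_1$ is replaced by a nearby root of unity $\zeta$, say of order $q$.

Form the replica with nodes $(v,a)$, $a\in\mathbb Z/q\mathbb Z$, and predecessors $(p_j(v),a+1)$. Its matrix is the Kronecker product of $\mathbf G$ with a cyclic shift, which has $\zeta^{-1}$ as an eigenvalue. Its closed-loop determinant therefore vanishes at that zero. ∎

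**Proof of Theorem 2.** Lemmas 2 and 3 give (ii). Now let $\gamma<\gamma_{\rm p}$.

**Step 1. Pass from frequency to time.** The functions $s_t(z)=\gamma^t\sigma_t(G(z))$ are continuous near the unit circle and submultiplicative in $t$. Each point of the circle has a compact neighbourhood on which some $s_t$ is at most $1/2$. On that neighbourhood, $s_t\to0$ uniformly.

By compactness, $s_t\to0$ uniformly on a circle $|z|=r<1$ that encloses all poles. Cauchy's formula bounds the $k$-th impulse response coefficient of $G_\pi$ by $r^k$ times the mean of $\|G_\pi(z)\|$ on this circle. Hence
$$\gamma^t\sum_{|\pi|=t}\|G_\pi\|_1\le\frac{\max_{|z|=r}s_t(z)}{1-r}\longrightarrow0. \tag{11}$$
The coefficient of $z^{-t}$ in $G_\pi$ is the product of the couplings along $\pi$. Thus $\gamma^t\sigma_t(A_C)\to0$ for every $\gamma<\gamma_{\rm p}$, which proves (iii).

**Step 2. Construct the tubes.** Choose $t\ge1$ and $\theta\in(0,1)$ such that the left-hand side of (11) is less than $\theta^t$. Let $\hat G_{ij}$ be FIR truncations of $\gamma G_{ij}/\theta$, long enough that $\sum_{|\pi|=t}\|\hat G_\pi\|_1<1$. Put
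$$F_i=[\hat G_\pi]_{\pi\in\Pi_i,\ |\pi|<t},$$
where the first block, for the path $(i)$, is $I$.

The block columns of $[\hat G_{ij}F_j]_j$ are the $\hat G_\pi$ with $\pi\in\Pi_i$ and $1\le|\pi|\le t$. Define $\hat L_i$ as follows. For $|\pi|<t$, block column $\pi$ has the identity in block row $\pi$. For $|\pi|=t$, it has $\hat G_\pi$ in the first block row. All other blocks are zero.

Then $F_i\hat L_i=[\hat G_{ij}F_j]_j$ and $\|\hat L_i\|_1\le1$. With $L_i=\theta\hat L_i$, the left-hand side of (5) is at most
$$\theta+\sum_j\|\gamma G_{ij}-\theta\hat G_{ij}\|_1\,\|F_j\|_1.$$
As the truncations lengthen, the norms $\|F_j\|_1$ stay bounded and this expression tends to $\theta$. This proves (i). ∎

## Appendix C. Proof of Theorem 3

For a constant family $G$, let $r_2$ be the supremum of $\rho(G[P])$ over permutation matrices $P_e$ of all sizes. Here a star denotes the conjugate transpose. The next lemma is a spectral radius counterpart of the approximation by finite representations in [21].

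**Lemma 4.** *If $W_e$ are complex matrices with $\|W_e\|_2\le1$, then $\rho(G[W])\le r_2$.*

*Proof.* First let the $W_e$ be doubly stochastic, of size $N$. By Birkhoff's theorem, $W$ is the mean of a random tuple of permutation matrices. Take independent copies $P^1,\dots,P^t$. Arrange $t$ layers in a cycle, using $P^s$ between layers $s$ and $s+1$.

The result is a tuple $P$ of permutation matrices, and $G[P]^t$ is block diagonal with a block $G[P^1]\cdots G[P^t]$. The trace of this block has modulus at most $nNr_2^t$. Taking expectations gives $|\operatorname{tr}G[W]^t|\le nNr_2^t$ for all $t$, so $\rho(G[W])\le r_2$.

In the general case, we may assume that the $W_e$ are real, by passing to their real forms, and that $\|W_e\|_2<1$, by scaling. On $L^2$ of the standard Gaussian measure, define
$$(\Gamma_ef)(\xi)=\mathsf E\,f\big(W_e^T\xi+(I-W_e^TW_e)^{1/2}\eta\big),$$
where $\eta$ is a standard Gaussian vector. This operator preserves positivity, constants and the integral. On the Hermite polynomials of degree $k$ it acts as the $k$-th symmetric tensor power of $W_e$ [20, Chapter 4]. It is therefore compact, and it acts as $W_e$ on linear functions.

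Let $\mathsf E_l$ be the conditional expectation onto the partition into products of quantile intervals of probability $2^{-l}$. On the corresponding step functions, $\mathsf E_l\Gamma_e\mathsf E_l$ is a doubly stochastic matrix. By compactness, it converges to $\Gamma_e$ in norm.

Each nonzero eigenvalue of $G[W]$ is an isolated eigenvalue of the compact operator $\sum_eG_e\otimes\Gamma_e$. It is thus a limit of eigenvalues of $\sum_eG_e\otimes\mathsf E_l\Gamma_e\mathsf E_l$, and these have modulus at most $r_2$. ∎

**Lemma 5.** *If every block row $G_i=[G_{ij}]_{j\in\mathcal N_i}$ has rank at most $d$, then $\rho_1(G)\le\sqrt d\,r_2$.*

*Proof.* By homogeneity, it suffices to show that $r_2<1$ implies $\rho_1(G)\le\sqrt d$.

We first obtain scalings by a standard separation argument (compare [9, 10]). Consider matrices $X_i\succeq0$ on $\prod_{j\in\mathcal N_i}\mathbb C^{n_j}$ with total trace one, and put
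$$\Lambda_{ij}(X)=G_jX_jG_j^*-(X_i)_{jj}.$$
The first term is zero if $\mathcal N_j$ is empty.

Suppose that $\Lambda_{ij}(X)\succeq0$ on all edges. Factor $X_i=\Xi_i\Xi_i^*$ with a common number of columns, let $\Xi_{ij}$ be the block rows of $\Xi_i$, and set $Y_i=G_i\Xi_i$. Since $\Xi_{ij}\Xi_{ij}^*\preceq Y_jY_j^*$, we have $\Xi_{ij}=Y_jW_{ij}^T$ with $\|W_{ij}\|_2\le1$. Then $Y\ne0$ and $Y_i=\sum_jG_{ij}Y_jW_{ij}^T$. So $G[W]$ has the eigenvalue one, contrary to Lemma 4.

The compact convex set of tuples $\Lambda(X)$ is therefore disjoint from the positive semidefinite cone. Separation gives $D_{ij}\succeq0$ such that $\sum_{(i,j)}\operatorname{tr}(D_{ij}\Lambda_{ij}(X))<0$ for all such $X$. Equivalently, whenever $\mathcal N_i\neq\emptyset$,
$$G_i^*\Big(\sum_{k:\,i\in\mathcal N_k}D_{ki}\Big)G_i\prec\operatorname{diag}(D_{ij})_{j\in\mathcal N_i}. \tag{12}$$
In particular, every $D_{ij}$ is positive definite.

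For consecutive edges $e=(k,i)$ and $f=(i,j)$, put $H_{ef}=D_e^{1/2}G_{ij}D_f^{-1/2}$. For fixed $i$, these blocks form a matrix of rank at most $d$, which is a contraction by (12). Its Frobenius norm is thus at most $\sqrt d$.

Let $Z_{ef}=\|H_{ef}\|_2$ for consecutive edges, and $Z_{ef}=0$ otherwise. After separate permutations of its rows and columns, $Z$ is block diagonal with one block for each $i$. Hence $\|Z\|_2\le\sqrt d$.

For a path with edges $e_1,\dots,e_t$,
$$G_\pi=G_{i_0i_1}D_{e_1}^{-1/2}H_{e_1e_2}\cdots H_{e_{t-1}e_t}D_{e_t}^{1/2}.$$
Summing over paths, we bound $\sigma_t(G)$ by a constant times the sum of the entries of $Z^{t-1}$. Therefore $\sigma_t(G)\le Cd^{t/2}$. ∎

**Proof of Theorem 3.** Theorem 2(i) and Proposition 1 give $\gamma_{\rm p}\le\gamma_{\rm s}$.

If $\gamma>\sqrt d\,\gamma_{\rm p}$, then $\gamma\rho_1(G(z_0))>\sqrt d$ for some $|z_0|=1$. Each block row $\Phi_i(z_0)[A_{ij}]_j$ has rank at most $d$. Lemma 5 gives a two-sided replica with $\gamma\rho(\mathbf G(z_0))>1$, and Lemma 3 gives an unstable one. Thus $\gamma_{\rm s}\le\sqrt d\,\gamma_{\rm p}$. Section 6.3 shows that the bound is attained. ∎
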